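# Accurate Deterministic Inference for Convex Generalized Linear Models Implies Circuit Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing and free-energy minimization are deterministic methods for inference in generalized linear models (GLMs). For convex penalties, some have convergence guarantees under arbitrary transforms, but none is known to reach the accuracy of random sampling in polynomial time. This paper shows that even a crude accuracy guarantee would settle long-standing problems in circuit complexity. Under a standard Gaussian prior in dimension $n$, the MAP estimate lies within $\sqrt n$ of the posterior mean. We prove that a deterministic polynomial-time estimate of one coordinate with error $n^{1/2-\delta}$ yields a function in $\mathsf E^{\mathsf{NP}}$ that has no circuits of linear size and logarithmic depth, and that obeys a quadratic time-space lower bound on oblivious branching programs. The same follows from locating one coordinate of the centroid of a polytope in $[0,1]^n$ to within $0.49$, or from approximating its volume within a factor $\exp(n^{1-\delta})$. The result also covers estimates defined by fixed points or by free-energy minima, however hard these are to find.

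## I. Introduction

Let $\mathbf x\in\mathbb R^n$ be observed through a known transform $\mathbf A\in\mathbb R^{m\times n}$, with rows $\mathbf a_i^{\mathsf T}$, and a componentwise channel with output $\mathbf y$. Under a separable prior, the posterior is
$$
p(\mathbf x|\mathbf y)=\frac1Z\exp\Big[-\sum_{j=1}^n f_{x_j}(x_j)-\sum_{i=1}^m f_{z_i}(\mathbf a_i^{\mathsf T}\mathbf x)\Big].\tag{1}
$$
We take all penalties to be convex. Maximum a posteriori (MAP) estimation is then a convex program. Our concern is the posterior mean $\mathbb E(\mathbf x|\mathbf y)$ and the free energy $-\ln Z$.

Generalized approximate message passing (GAMP) [2] estimates these quantities, and its behavior is well understood for large i.i.d. transforms. To handle arbitrary transforms, Rangan, Fletcher, Schniter and Kamilov [1] minimize a large-system Bethe free energy directly. They obtain convergence guarantees for smooth, strongly convex penalties. Related guarantees appear in [3], [4]. These results leave open whether some method of this kind is also *accurate* for every transform.

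The evidence of difficulty given in [1] is that the posterior mean can be the centroid of a polytope, which is #P-hard to compute [5], as is the volume [6]. This does not explain the difficulty of approximation, since randomized algorithms approximate both in polynomial time [7], [8]. Deterministic approximation is provably hard when a convex body is hidden behind a membership oracle [5], [9]. In a GLM, however, the matrix is given. For explicit polytopes, Barvinok and Rudelson [10] observe that deterministic algorithms might be as strong as randomized ones, and Guo and N [11] point to the absence of lower bounds. Positive results have exponential approximation factors or need additional structure [10]–[13].

We show that there is an obstacle in the explicit setting. Improving on the MAP estimate by any fixed power of $n$, deterministically and in polynomial time, would prove a lower bound for logarithmic-depth circuits of a kind sought since Valiant [14].

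Convergence plays no part in this obstacle. The same conclusion follows from any efficiently evaluated free energy whose *global minimum* is within $n^{1-\delta}$ of $-\ln Z$, even if no efficient method can find that minimum.

The main new step expresses the solution density of a system of arbitrary Boolean constraints through volumes of convex polytopes. Each constraint costs only a polynomial factor in precision, although its truth table may be exponentially long. We then recover those volumes from very crude inference and apply the algorithmic method of Williams [18].

## II. Models and Inference Methods

Logarithms written $\log$ are to base two. All input data are rational.

### A. Examples of the GLM

In the *polytope model*, $f_{x_j}=0$ and
$$
f_{z_i}(z)=\begin{cases}0,&z\le b_i,\\ \infty,&z>b_i.\end{cases}\tag{2}
$$
The set $K=\{\mathbf x:\mathbf A\mathbf x\le\mathbf b\}$ is assumed bounded, with nonempty interior. The posterior mean is its centroid, and $Z=\operatorname{vol}K$.

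In the three *Gaussian models*, $f_{x_j}(x)=x^2/2$. The first uses (2), which describes one-bit measurements with known thresholds. The other two use
$$
f_{z_i}(z)=\ln(1+e^{z-b_i})\qquad\text{or}\qquad f_{z_i}(z)=\ln(1+e^{z-b_i})+n^{-10}z^2.\tag{3}
$$
The second model is logistic regression with known offsets. The third satisfies the smoothness and strong convexity hypotheses of [1, Lemma 1], with a polynomial condition number.

### B. Fixed Points and Free Energies

A *certified estimator* is a deterministic procedure that reads an instance and an auxiliary string $\theta$, and either rejects or returns an estimate. On every instance it must accept at least one $\theta$. Its error is the largest error over all accepted $\theta$. Its time bound is a function of the instance length and also bounds the length of $\theta$.

An ordinary algorithm is the case of empty $\theta$. More generally, $\theta$ may list messages, and the procedure may check that they satisfy fixed-point equations to a given tolerance. Certified estimators can call one another: the auxiliary strings are concatenated, and any rejection causes rejection.

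A *free energy* is a function $J(\mathbf A,\mathbf b;\theta)\in\mathbb Q\cup\{\infty\}$, evaluated deterministically under the same convention on time and length. Here $\theta$ encodes trial beliefs. We impose no bound on the cost of minimizing over $\theta$.

### C. Circuits and Branching Programs

The class $\mathsf E^{\mathsf{NP}}$ consists of the families $g=(g_k)$ of Boolean functions on $k$ bits that can be computed in time $2^{O(k)}$ with an NP oracle. Circuits have fan-in two. An *oblivious branching program* of time $T$ and space $S\ge\log k$ reads $T$ input bits in a fixed order, with repetitions allowed. It has at most $2^S$ states at each step and arbitrary transition rules.

To our knowledge, no function in $\mathsf E^{\mathsf{NP}}$ is known to lack circuits of size $O(k)$ and depth $O(\log k)$. For oblivious programs with polynomially many states, the best time lower bound we know is $\Omega(k\log^2k)$ [15].

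## III. Main Results

**Theorem 1.** *Fix $\delta\in(0,1/2)$. Suppose that any one of the following exists, runs in polynomial time, and has the stated accuracy on all instances with $m\le3n$:*

*(a) a certified estimator of $\mathbb E(x_1|\mathbf y)$ with error at most $n^{1/2-\delta}$, for one of the three Gaussian models;*

*(b) a certified estimator of the first coordinate of the centroid of $K\subseteq[0,1]^n$ with error at most $1/2-\delta$;*

*(c) a free energy for the polytope model with*
$$
\Big|\min_\theta J(\mathbf A,\mathbf b;\theta)+\ln\operatorname{vol}K\Big|\le n^{1-\delta}.
$$

*Then some $g\in\mathsf E^{\mathsf{NP}}$ has both of these properties:*

*(i) It has no circuit family of size $O(k)$ and depth $O(\log k)$.*

*(ii) For infinitely many $k$, every oblivious branching program for $g_k$ has $TS=\Omega(k^2)$.*

*Proof:* See Appendix F.

Case (c) includes every deterministic polynomial-time algorithm that approximates volume within a factor $\exp(n^{1-\delta})$.

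The three accuracy thresholds are essentially sharp. In (a), the MAP estimate has error at most $\sqrt n$, by the standard bound $\mathbb E\|\mathbf x-\hat{\mathbf x}_{\rm MAP}\|^2\le n$ for strongly log-concave densities [24]. In (b), the constant answer $1/2$ has error at most $1/2$. In (c), the formula of [10] has error $O(n)$.

The obstacle persists for slower or less accurate methods.

**Theorem 2.** *Let $N$ denote the input length.*

*(a) Suppose the time in Theorem 1 is relaxed to $\exp(O((\log N)^\beta))$, for a rational $\beta\in[1,2)$. Then (ii) holds with $TS=\Omega(k^{2/\beta})$.*

*(b) Let $\Gamma=2^{(\log\log n)^4}$. Suppose a polynomial-time method, with no restriction on $m$, has error $\sqrt n/\Gamma$ in Theorem 1(a) or $n/\Gamma$ in Theorem 1(c). Then (ii) holds with $TS=\Omega(k\log^4k)$.*

*(c) Suppose a deterministic algorithm approximates polytope volume to relative error $\epsilon$ in time $2^{o(n)}\operatorname{poly}(N,1/\epsilon)$. Then (i) and (ii) hold.*

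*Proof:* See Appendix F.

These theorems are barriers to proof rather than impossibility results. If deterministic time $2^{O(k)}$ contains a function that needs circuits of size $2^{\Omega(k)}$ at all large lengths, then [16] derandomizes the sampling algorithms, and all three methods in Theorem 1 exist. Accurate deterministic inference therefore follows from one circuit lower bound and implies another.

## IV. Counting via Polytope Volumes

A *constraint system* on $\{\pm1\}^k$ consists of functions
$$
C_j:\{\pm1\}^{N_j}\to\{0,1\},\qquad N_j\subseteq[k],\qquad j=1,\dots,s,
$$
given by their truth tables. It has *arity* $r$ if every $|N_j|\le r$. Its *density* $p$ is the fraction of assignments on which all the $C_j$ equal one. We may assume $k,s\ge1$.

Fix $\alpha\in(0,1]$. For $\boldsymbol\zeta\in[-1,1]^k$ and $e\in\{0,1\}$, define the convex function
$$
\phi_j^e(\boldsymbol\zeta)=\max_{\mathbf v\in\{\pm1\}^{N_j}}\big[\mathbf v^{\mathsf T}\boldsymbol\zeta_{N_j}-e\,\alpha\,C_j(\mathbf v)\big].\tag{4}
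$$
Thus $\phi_j^0$ is the $\ell_1$ norm of $\boldsymbol\zeta_{N_j}$. It has one linear piece per assignment, and $\phi_j^1$ lowers the pieces that satisfy $C_j$.

For $I\subseteq[s]$, let $\phi_j^I$ be $\phi_j^1$ if $j\in I$ and $\phi_j^0$ otherwise. For $\tau\in[0,2]$, set
$$
K_I(\tau)=\Big\{(\boldsymbol\zeta,\mathbf t)\in[-1,1]^{k+s}:\ t_j\ge\frac{\phi_j^I(\boldsymbol\zeta)}{2k}-\tau\ \text{ for all }j\Big\}.\tag{5}
$$
This set is cut from the cube by at most $s2^r$ inequalities, which are jointly linear in $(\boldsymbol\zeta,\mathbf t,\tau)$. Let $\mu_I(\tau)$ be the fraction of the cube that it occupies.

**Lemma 1.** *The density satisfies*
$$
(1-\alpha/2)^k\,p\ \le\ \Big(\frac{4k}{\alpha}\Big)^s\sum_{I\subseteq[s]}(-1)^{s-|I|}\mu_I(0)\ \le\ p.\tag{6}
$$
*Moreover, $\ln\mu_I$ is concave, nondecreasing and $2s$-Lipschitz on $[0,2]$, and $\mu_I(2)=1$.*

*Proof:* See Appendix A.

The arity affects the number of facets in (5), but it does not affect the precision needed in (6).

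## V. Volumes via Crude Inference

The following assumption lets us treat the different accuracies together. Write $n=2^u$. Let $h$ be a nondecreasing, integer-valued, polynomial-time computable function, with $h(u)\le u/2$ for large $u$ and $h(u)/\log u\to\infty$. Put
$$
\Lambda=n\,2^{-h(u)}.
$$

**Assumption 1.** For some rational $\beta\in[1,2)$, one of the three methods in Theorem 1 runs in time $\exp(O((\log N)^\beta))$. For large $u$, its error is at most $\sqrt\Lambda/2$ in case (a), $1/2-\delta$ in case (b), or $\Lambda$ in case (c).

We allow any $m$ for now and keep track of the number of rows used.

### A. Polarized Polytopes

Call $K=\{\mathbf A\mathbf x\le\mathbf b\}$ *regular* if:

- $K\subseteq[-1,1]^n$ and $m\le n^2$;
- the entries of $\mathbf A$ lie in $[-1,1]$;
- some $\mathbf x^0$ with $x_1^0=0$ satisfies every inequality with slack at least $1/2$.

Call $K$ *polarized with sign* $\sigma\in\{\pm1\}$ if
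$$
\operatorname{vol}\big(K\cap\{\sigma x_1<1-1/u\}\big)\le e^{-\Lambda}\operatorname{vol}K.\tag{7}
$$
A single uniform sample reveals this sign with overwhelming probability. The sign is all that we will take from a mean estimator.

**Lemma 2.** *Under Assumption 1(a) or (b), for large $u$, one call to the estimator assigns a sign to any regular polytope. If the polytope is polarized, every accepted auxiliary string gives the correct sign. The call uses the same $m$ and $n$.*

*Proof:* See Appendix B.

### B. Recovering Volumes from Signs

Let $1/\epsilon\ge100$ be an integer, and set
$$
\kappa=\frac{\epsilon}{4(2s+2)^2},\qquad M=\frac{2u\Lambda}{\kappa\epsilon}.\tag{8}
$$
Divide $[0,2]$ into $1/\kappa$ intervals of length $2\kappa$, with midpoints $\tau_i$.

For a trial slope $\lambda\in[0,2s+2]$, define a polytope $P_{i,\lambda}\subseteq[-1,1]^n$ as follows. Its first coordinate is $w$. It has $M$ further blocks $(\boldsymbol\zeta^{(l)},\mathbf t^{(l)},\xi_l)$, each subject to
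$$
(\boldsymbol\zeta^{(l)},\mathbf t^{(l)})\in K_I(\tau_i+\kappa w),\qquad \xi_l\ge\kappa\lambda w.\tag{9}
$$
The remaining coordinates range freely over $[-1,1]$. The first condition in (9) favors large $w$ and the second favors small $w$. Taking $M$ blocks magnifies any imbalance between them.

> **Algorithm 1: Volume from signs**
>
> 1. For each $i$, request the signs of $P_{i,\lambda}$ for $\lambda=0,\epsilon,2\epsilon,\dots$.
> 2. Let $\lambda_i$ be the first value that gives the sign $-1$.
> 3. Return $\exp(-2\kappa\sum_i\lambda_i)$ as the estimate of $\mu_I(0)$.

A free energy needs a different argument, because a trial belief bounds the volume only from below. We obtain the upper bound by applying the free energy to convex pieces of the complement.

**Lemma 3.** *Suppose Assumption 1 holds, $u$ is large, $r\le u/2$, $\alpha$ has $O(u)$ bits, and $M(k+s+2)\le n$. Then $\mu_I(0)$ has a certified estimator with additive error $6\epsilon$ and time $2^{O(u^\beta)}$. Every instance it uses has dimension $n$ and at most $2n+M(s2^r+1)$ rows.*

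*Proof:* See Appendix C.

### C. The Counting Reduction

**Theorem 3.** *Suppose Assumption 1 holds. Fix an integer $C\ge1$, and let $c_0=1/(10(C+6))$. For large $u$, consider constraint systems with*
$$
k\le u^2,\qquad r\le u/2,\qquad s\le c_0h(u)/\log u.
$$
*Their density has a certified estimator $\hat p$, with time $2^{O(u^\beta)}$, such that*
$$
(1-u^{-C})\,p-2^{-c_0h(u)}\le\hat p\le p+2^{-c_0h(u)}.\tag{10}
$$
*If $r\le h(u)/2$, only instances with $m\le3n$ are used.*

*Proof:* See Appendix D.

## VI. Lower Bounds via Counting

An *$(r,B)$-partition* for a function on $k$ bits divides its domain into at most $2^B$ disjoint cells, on each of which the function is constant. Each cell must be the solution set of at most $B/\log k$ constraints of arity $r$.

Small programs give such partitions. Once a few intermediate values are specified, each remaining part of the computation can be checked from a limited set of input bits.

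**Theorem 4.** *Suppose the conclusion of Theorem 3 holds for every $C$, possibly with an extra factor $2^{o(k)}$ in the time. Then there are $g\in\mathsf E^{\mathsf{NP}}$ and $c>0$ such that, for infinitely many $k$, the function $g_k$ has no $(r,B)$-partition with*
$$
r=\lfloor ck^{1/\beta}\rfloor,\qquad B=c\,h(r).\tag{11}
$$
*If $h(u)=\lfloor\delta u\rfloor$, the hypothesis is needed only for arity at most $h(u)/2$.*

*Proof:* See Appendix E.

## VII. Relationship to Earlier Hardness Results

Kabanets and Impagliazzo [17] showed that derandomizing polynomial identity testing implies circuit lower bounds. The closest analogue of Theorem 1 that we know is due to Abboud and Backurs [22]. They derive circuit lower bounds for $\mathsf E^{\mathsf{NP}}$ from fast deterministic approximation of longest common subsequences. We know of no earlier result of this type for explicit polytope volumes or convex GLM inference.

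Section VI adapts established methods. It follows Williams [18] and uses the proof system of Ben-Sasson and Viola [19]. Checking a guessed representation by counting appears in [21], and Valiant's depth reduction is combined with the algorithmic method in [20].

Improving an approximation by taking Cartesian products is also standard; see [23] for vertex centroids. Rademacher [5] reduces volume computation to centroid computation. The new ingredients here are the encoding (4)–(6) and its combination with the sign test (9) and with one-sided free-energy bounds.

## Conclusions

For arbitrary transforms, there is a large gap between proving that an inference method converges and proving that it is accurate. A polynomial improvement on the MAP error would already give new circuit lower bounds. The same holds for any efficiently evaluated free energy with error $n^{1-\delta}$, whatever algorithm is used to minimize it.

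The results have three limitations. They concern worst-case observations, and do not address risk averaged over $\mathbf y$. The smooth instances have polynomial rather than bounded condition numbers. Finally, the argument does not cover running times $\exp((\log N)^\beta)$ with $\beta\ge2$.

## Appendix A: Proof of Lemma 1

Let $\boldsymbol\zeta$ be uniform on $[-1,1]^k$. Since $-1\le\phi_j^e\le k$, integrating out $\mathbf t$ gives
$$
\mu_I(\tau)=\mathbb E\prod_{j=1}^s\min\Big\{1,\ \frac12\Big(1+\tau-\frac{\phi_j^I(\boldsymbol\zeta)}{2k}\Big)\Big\}.\tag{12}
$$
Each factor is at least $1/4$, is nondecreasing and $1/2$-Lipschitz in $\tau$, and equals one at $\tau=2$. Hence $\ln\mu_I$ is nondecreasing and $2s$-Lipschitz, and $\mu_I(2)=1$. The sets $K_I(\tau)$ are parallel sections of one convex set, so concavity follows from the Brunn–Minkowski inequality.

At $\tau=0$, each minimum in (12) equals its second argument. With $G_j=\phi_j^0-\phi_j^1$, expanding the product gives
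$$
\sum_I(-1)^{s-|I|}\mu_I(0)=(4k)^{-s}\,\mathbb E\prod_jG_j(\boldsymbol\zeta).\tag{13}
$$

Let $\mathbf v_j=\operatorname{sgn}(\boldsymbol\zeta_{N_j})$. Substituting it into (4) shows that
$$
0\le G_j\le\alpha\,C_j(\mathbf v_j).\tag{14}
$$
This proves the upper bound in (6).

Now suppose every $|\zeta_i|\ge\alpha/2$. Any $\mathbf v\ne\mathbf v_j$ then has $\mathbf v^{\mathsf T}\boldsymbol\zeta_{N_j}\le\phi_j^0-\alpha$. So $\mathbf v_j$ attains the maximum defining $\phi_j^1$, and the upper bound in (14) is an equality. This event has probability $(1-\alpha/2)^k$ and is independent of the signs of $\boldsymbol\zeta$. The lower bound in (6) follows. ∎

## Appendix B: Proof of Lemma 2

In case (b), map $K$ into $[0,1]^n$ by $\mathbf x\mapsto(\mathbf x+\mathbf 1)/2$, and compare the estimate with $1/2$. Under (7), the first centroid coordinate is within $1/(2u)+e^{-\Lambda}$ of $(1+\sigma)/2$. This distance is below $\delta$ for large $u$, so the comparison gives $\sigma$.

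In case (a), let $W=\lfloor\sqrt\Lambda\rfloor$ and $\mathbf D=\operatorname{Diag}(W,1/n,\dots,1/n)$. Use the Gaussian model with unknown $\mathbf x'=\mathbf D\mathbf x$, transform $n^3\mathbf A\mathbf D^{-1}$ and thresholds $n^3\mathbf b$. Return the sign of the estimate, breaking ties arbitrarily.

In the coordinates $\mathbf x$, the posterior is proportional to
$$
\exp\big[-\|\mathbf D\mathbf x\|^2/2-F(\mathbf x)\big],\tag{15}
$$
where $F$ is the sum of the output penalties. In all three models,
$$
F(\mathbf x)\ge n^3\max_i(\mathbf a_i^{\mathsf T}\mathbf x-b_i)_+.
$$
Assume (7), and let $K_\rho=\mathbf x^0+\rho(K-\mathbf x^0)$. We bound the integral of (15) over three sets.

First, on $K_{1-1/n}$ every slack is at least $1/(2n)$, and $|\mathbf a_i^{\mathsf T}\mathbf x|\le n$. Hence
$$
F\le m\big(e^{-n^2/2}+n^{-2}\big)\le2,\qquad \|\mathbf D\mathbf x\|^2\le\Lambda+1.
$$
This set has volume at least $\frac14\operatorname{vol}K$. The total integral is therefore at least $\frac14e^{-5/2}e^{-\Lambda/2}\operatorname{vol}K$.

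Second, on the boundary of $K_{1+t}$, some inequality is violated by at least $t/2$. The integral outside $K_{1+1/n}$ is thus at most
$$
\operatorname{vol}K\int_{1/n}^\infty n(1+t)^{n-1}e^{-n^3t/2}\,dt\le e^{-n}\operatorname{vol}K
$$
for large $n$.

Third, since $x_1^0=0$, the part of $K_{1+1/n}$ with $\sigma x_1<1-1/u$ lies in the dilate of the corresponding part of $K$. By (7), it contributes at most $e^{1-\Lambda}\operatorname{vol}K$.

Since $\sqrt n\le\Lambda\le n$, the posterior probability of $\sigma x_1<1-1/u$ is $O(e^{-\Lambda/2})$. The median of $\sigma x_1'$ is therefore at least $(1-1/u)W$ for large $u$.

The posterior of $\mathbf x'$ is a standard Gaussian multiplied by a log-concave function, so $\operatorname{var}(x_1'|\mathbf y)\le1$ [25]. A mean is within one standard deviation of a median. Consequently
$$
\sigma\,\mathbb E(x_1'|\mathbf y)\ge(1-1/u)W-1>\sqrt\Lambda/2,
$$
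and every accepted estimate has sign $\sigma$. ∎

## Appendix C: Proof of Lemma 3

*Cases (a) and (b).* The construction (9) uses $1+M(k+s+1)\le n$ coordinates. Including the cube, it has at most $2n+M(s2^r+1)\le n^2$ rows, with coefficients in $[-1,1]$. Set every $t_j^{(l)}$ and $\xi_l$ to $1/2$, and all other coordinates to zero. Every slack at this point is at least $1/2$, so $P_{i,\lambda}$ is regular.

Let $L=\ln\mu_I$. Under the uniform law on $P_{i,\lambda}$, the density of $w\in[-1,1]$ is proportional to $e^{M\psi(w)}$, where
$$
\psi(w)=L(\tau_i+\kappa w)+\ln(1-\kappa\lambda w).
$$
By (8), for almost every $w$,
$$
\Big|\frac{\psi'(w)}{\kappa}-\big(L'(\tau_i+\kappa w)-\lambda\big)\Big|\le2\kappa\lambda^2\le\frac\epsilon2.\tag{16}
$$
Let $d_i^-$ and $d_i^+$ be the infimum and supremum of $L'$ on the interior of the $i$th interval. Lemma 1 gives $0\le d_i^-\le d_i^+\le2s$ and $\sum_i(d_i^+-d_i^-)\le2s$.

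Suppose $\lambda\le d_i^--\epsilon$. Then (16) gives $M\psi'\ge M\kappa\epsilon/2=u\Lambda$. Increasing $w$ by $1/u$ multiplies its density by at least $e^\Lambda$. Integrating over $w<1-1/u$ proves (7) with $\sigma=+1$. In the same way, $\lambda\ge d_i^++\epsilon$ gives polarization with $\sigma=-1$.

Whatever signs are returned between these two ranges, Lemma 2 shows that Algorithm 1 stops with
$$
d_i^--\epsilon\le\lambda_i\le d_i^++2\epsilon.
$$
The increment of $L$ over the $i$th interval lies in $[2\kappa d_i^-,2\kappa d_i^+]$. Since $L(2)=0$,
$$
\Big|L(0)+2\kappa\sum_i\lambda_i\Big|\le2\kappa\sum_i(d_i^+-d_i^-+2\epsilon)\le4\kappa s+4\epsilon\le5\epsilon.
$$
As $\mu_I(0)\le1$ and $\epsilon\le1/100$, exponentiating and rounding gives additive error at most $6\epsilon$.

*Case (c).* Let $d=k+s$, and order the $q\le s2^r$ inequalities that cut $P_0=K_I(0)$ from $[-1,1]^d$. For $1\le i\le q$, let $P_i$ be the part of the cube that satisfies the first $i-1$ inequalities and the reverse of the $i$th. Up to null sets, $P_0,\dots,P_q$ partition the cube. Use linear programming to discard pieces with empty interior. Let $\nu_i$ be the fraction occupied by $P_i$.

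Apply the free energy to $P_i^M\times[-1,1]^{n-Md}$. This polytope has at most $2n+Mq$ rows and log-volume $n\ln2+M\ln\nu_i$. Writing $J_i(\theta)$ for its free energy, every $\theta$ gives
$$
\underline\nu_i:=\exp\Big[\frac{-J_i(\theta)-\Lambda-n\ln2}{M}\Big]\le\nu_i.
$$
A minimizing $\theta$ gives $\underline\nu_i\ge e^{-2\Lambda/M}\nu_i\ge(1-\epsilon)\nu_i$.

The auxiliary string supplies one $\theta$ for each piece. Round each $\underline\nu_i$ downward with error at most $\epsilon/(q+1)$, and accept if the rounded values sum to at least $1-2\epsilon$. The minimizing choices are accepted. For any accepted choices, the rounded values satisfy
$$
\underline\nu_0\le\nu_0\le1-\sum_{i\ge1}\underline\nu_i\le\underline\nu_0+2\epsilon.
$$
Return $\underline\nu_0$.

In every case there are $\operatorname{poly}(n)$ calls, each on an instance of length $\operatorname{poly}(n)$. The time is $2^{O(u^\beta)}$. ∎

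## Appendix D: Proof of Theorem 3

Write $h=h(u)$ and take $\alpha=u^{-C}/k$. Then $(1-\alpha/2)^k\ge1-u^{-C}$. Let $\epsilon$ be the largest power of $1/2$ such that
$$
6\epsilon\,(8k/\alpha)^s\le2^{-\lceil c_0h\rceil}.\tag{17}
$$
For large $u$, we have $\epsilon\le1/100$ and $8k/\alpha\le u^{C+5}$. Hence
$$
1/\epsilon\le24\cdot2^{(C+6)c_0h}=24\cdot2^{h/10}.
$$
By (8) and $h/\log u\to\infty$,
$$
M(k+s+2)\le\operatorname{poly}(u)\,2^{h/5}\Lambda\le n\,2^{-h/2}.
$$
Lemma 3 therefore applies. Its instances have at most $2n+n2^{r-h/2}$ rows, which is at most $3n$ when $r\le h/2$.

Estimate all $2^s\le n$ values $\mu_I(0)$, and substitute them into the middle expression of (6). The resulting error is at most $6\epsilon(8k/\alpha)^s$. Now (6) and (17) give (10). ∎

## Appendix E: Proof of Theorem 4

We use two published results.

*Nondeterministic time hierarchy* [26]. There is a unary language
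$$
\mathcal L\in\mathsf{NTIME}(2^\ell)\setminus\mathsf{NTIME}(2^{\ell/2}).
$$

*Proofs with projection queries* [19, Theorem 1.1]. For such a language, one can construct from $1^\ell$, in time $\operatorname{poly}(\ell)$, a 3-CNF formula $\Phi$ and maps
$$
Q_1,\dots,Q_t:\{0,1\}^{k'}\to\{0,1\}^{k'},\qquad k'\le\ell+O(\log\ell).
$$
Each output bit of each map is an input bit, its negation, or a constant. A proof $\pi:\{0,1\}^{k'}\to\{0,1\}$ *passes at* $\omega$ if $\Phi(\pi(Q_1\omega),\dots,\pi(Q_t\omega))=1$. If $1^\ell\in\mathcal L$, some proof passes at every $\omega$. Otherwise, every proof passes at no more than half of the $\omega$.

*The function.* Let $\pi_\ell$ be the lexicographically first proof that passes everywhere, or the zero function if there is none. For large $k=2\ell$, let $g_k$ apply $\pi_\ell$ to its first $k'$ bits. At all other lengths let $g_k=0$. Prefix search with an NP oracle finds $\pi_\ell$ in time $2^{O(\ell)}$, so $g\in\mathsf E^{\mathsf{NP}}$.

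Suppose $g_k$ has a partition with parameters (11) for all large $k$. Fixing the unused bits gives a partition for $\pi_\ell$. For suitable $c$, we derive a nondeterministic algorithm that contradicts the choice of $\mathcal L$.

*Parameters.* Put $u=\lceil c_1k^{1/\beta}\rceil$, where $c_1>0$ is a small rational constant. Since $\beta<2$, we have $k'\le k\le u^2$ for large $k$.

Let $R=\operatorname{poly}(\ell)$ be the number of query maps plus the number of clauses. Choose $C$, independently of $c_1$, so that
$$
\eta:=u^{-C}\le1/(20R)
$$
for large $k$. This fixes $c_0$. Choose a rational $c\le\min(c_0/4,c_1/2)$. If $h(u)=\lfloor\delta u\rfloor$, decrease $c$ so that also $r\le h(u)/2$ for large $k$. Then, for large $k$,
$$
r\le\frac u2,\qquad \frac{3B}{\log k}\le\frac{c_0h(u)}{\log u},\qquad 2^{3B}\,2^{-c_0h(u)}\le\eta.\tag{18}
$$

*The algorithm.* Guess at most $2^B$ cells $E_i\subseteq\{0,1\}^{k'}$. Each has a Boolean label and is described by at most $B/\log k$ constraints of arity $r$. The guessed cells need not form a partition.

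Composing a constraint with $Q_j$ does not increase its arity. By (18), the counting procedure applies to the intersection of any three events of the form $\{Q_j\omega\in E_i\}$, for uniform $\omega$. Guess its auxiliary strings, and reject if any call rejects. Write $\widehat{\Pr}$ for its estimates. Accept if all of the following hold:

1. For each $j$, $\ \sum_i\widehat{\Pr}(Q_j\omega\in E_i)\ge1-2\eta$.
2. For each $j$, $\ \sum_{i<i'}\widehat{\Pr}(Q_j\omega\in E_i\cap E_{i'})\le\eta$.
3. For each clause, consider all ways to assign cells to its queries so that the labels falsify it. The estimated probabilities that the queries land in the assigned cells sum to at most $\eta$.

Each sum has at most $2^{3B}$ terms. By (18), the additive errors from (10) total at most $\eta$ in each sum.

*Completeness.* If $1^\ell\in\mathcal L$, guess the partition for $\pi_\ell$. The exact sums in the three tests are $1$, $0$ and $0$. By (10), all tests pass.

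*Soundness.* Suppose the algorithm accepts. By (10), each exact sum in test 1 is at least $1-3\eta$. Each exact sum in tests 2 and 3 is at most $2\eta/(1-\eta)\le3\eta$. Bonferroni's inequality gives
$$
\Pr\Big(Q_j\omega\notin\bigcup_iE_i\Big)\le6\eta\qquad\text{for every }j.
$$
Define $\pi$ at each point to be the label of the first cell containing it, or zero if there is none. If $\pi$ fails at $\omega$, then either some query is uncovered or an event in test 3 occurs. The failure probability is at most $6R\eta<1/2$. Hence $1^\ell\in\mathcal L$.

*Time.* Since $B\le r\le u$, the algorithm takes time $2^{O(u^\beta)+o(k)}$, with an implied constant independent of $c_1$. For small enough $c_1$, this is below $2^{\ell/2}$, even after a polynomial overhead for changing the machine model. This contradicts the choice of $\mathcal L$. ∎

## Appendix F: Proof of Theorems 1 and 2

*Applying Theorem 4.* Decrease $\delta$, if necessary, to make it rational.

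For Theorem 1 and Theorem 2(a), take $h(u)=\lfloor\delta u\rfloor$, with $\beta=1$ in Theorem 1. Then $\Lambda\ge n^{1-\delta}$, and $\sqrt\Lambda/2\ge n^{1/2-\delta}$ for large $n$. Assumption 1 holds on instances with $m\le3n$. By the last sentences of Theorems 3 and 4, these instances suffice.

For Theorem 2(b), take $\beta=1$ and $h(u)=\lfloor\log u\rfloor^4$. Then $\Lambda\ge n/\Gamma$ and, for large $n$, $\sqrt\Lambda/2\ge\sqrt n/\Gamma$. Assumption 1 again holds.

For Theorem 2(c), take $\beta=1$ and $h(u)=\lfloor u/4\rfloor$. In Appendix D, estimate each $\mu_I(0)$ directly with the assumed algorithm. The dimension is $k+s$, while the input length and $1/\epsilon$ are $2^{O(u)}$. This gives (10) in time $2^{O(u)+o(k)}$.

In every case, Theorem 4 supplies $g\in\mathsf E^{\mathsf{NP}}$ with no partition (11) at infinitely many lengths.

*Branching programs.* Fix a large such length $k$, so that $B\ge\log k$. Consider an oblivious program for $g_k$. We must have $T>r$. Otherwise, the two level sets of $g_k$ would each be defined by one constraint of arity $r$.

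Cut the program into $s=\lceil T/r\rceil\le2T/r$ segments of length at most $r$. Group the inputs according to the states reached at the ends of the segments. There are at most $2^{sS}$ groups, and $g_k$ is constant on each. Each group is defined by $s$ constraints of arity $r$, one per segment.

Since $S\ge\log k$, this is an $(r,sS)$-partition. Therefore $sS>B$, and
$$
TS\ge rB/2.
$$
Substituting (11) gives all the stated time-space bounds.

*Circuits.* In Theorem 1 and Theorem 2(c), both $r$ and $B$ are $\Omega(k)$. We use Valiant's depth reduction [14]: if an acyclic graph with $E$ edges has no path with more than $2^d$ vertices, then for each $j\le d$ one can delete at most $jE/d$ edges so that no path has more than $2^{d-j}$ vertices.

Suppose $g$ has circuits of size $O(k)$ and depth $O(\log k)$. With a sufficiently large constant $j$, cutting $O(k/\log\log k)$ wires leaves depth at most $\frac12\log k$. Once the values on the cut wires are specified, every gate depends on at most $\sqrt k$ input bits.

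Group the inputs by the values on the cut wires and at the output. There are $2^{o(k)}$ groups. For each group, impose one constraint per cut wire and one for the output, requiring the computed value to equal the specified value. By induction in topological order, these constraints hold exactly on that group.

Each constraint has arity at most $\sqrt k$. Merging them in batches of $\lfloor r/\sqrt k\rfloor$ leaves $O(\sqrt k)$ constraints of arity $r$. For all large $k$ this is an $(r,B)$-partition, contradicting Theorem 4. ∎
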